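# Polynomial smoothed complexity of a stagewise Newton algorithm for coercive discrete-time optimal control problems with Lipschitz Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract**

Globalized Newton methods for discrete-time optimal control (DTOC) problems converge superlinearly if some limit point has a positive definite Hessian. Such a theorem does not say whether this condition will be met, or when fast convergence will begin.

We answer both questions for problems whose cost contains a random linear term in the controls, for instance a Gaussian one. We assume that the objective grows fast enough to dominate this term and that its Hessian is Lipschitz on a given ball. No convexity, nondegeneracy or error bound is assumed. We give a randomized algorithm that, with high probability, reaches the region of quadratic convergence of a strict local minimizer of the perturbed problem. The number of stagewise Newton sweeps is polynomial in the number of controls, the problem constants, the reciprocal of the noise level and the reciprocal of the failure probability. Accuracy $\varepsilon$ then costs $O(\log\log(1/\varepsilon))$ further sweeps. For every twice continuously differentiable objective that is bounded below, perturbed or not, the algorithm keeps the conclusions of Liao's convergence theorem for the dogleg method.

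## 1 Introduction

A discrete-time optimal control problem asks for a sequence of inputs that steers a dynamical system at least cost. After the running costs have been absorbed into an extra state, the unconstrained problem reads

$$\begin{array}{l}\min\ L_N(y_N)\\ y_{i+1}=T_i(y_i,x_i),\quad i=1,\dots,N-1,\\ y_1=\bar y_1,\end{array}\tag{P}$$

with states $y_i\in R^{n_y}$ and controls $x_i\in R^{n_x}$. Eliminating the states leaves a function $f(x)$ of $n=n_x(N-1)$ variables, with gradient $g$ and Hessian $H$. The data are taken to be of class $C^2$ throughout.

The stagewise procedure of Pantoja [19] and of Dunn and Bertsekas [9] computes a Newton step for $f$ in $O(N)$ operations. Liao [16] combined it, and differential dynamic programming (DDP), with a dogleg method. His main result, Theorem 2.4 of [16], has two conclusions:

- If $f$ is bounded below, then $\liminf\|g(x^k)\|=0$.
- If, in addition, $H$ is bounded on the initial level set and positive definite at a limit point, then the iterates converge to that point superlinearly.

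Later work has gone in three directions. Further globalizations for control problems appear in [6, 7, 17, 24]. Positive definiteness has been weakened to error bounds and Łojasiewicz conditions [15, 20, 26], with rates that hold locally. Finally, there are explicit iteration counts. For Lipschitz Hessians, cubic regularization finds a point with $\|g\|\le\varepsilon$ in $O(\varepsilon^{-3/2})$ iterations [5, 18]. This is optimal among dimension-free bounds [4], and computing second-order stationary points to high accuracy is PLS-complete [13]. Counts of the form "explicit constant plus $\log\log(1/\varepsilon)$" are known under global hypotheses, such as gradient dominance [18, 21] or a strict saddle condition with a given modulus [12].

Adding a random linear term to $f$ makes every stationary point nondegenerate, by Sard's theorem. However, the quantitative forms of that theorem [25] have constants that are exponential in $n$. This loss cannot be avoided. In Section 3 we give a problem with two states and one control per stage for which *every* small linear perturbation leaves a local minimizer whose Hessian has the eigenvalue $2^{2-n}$.

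In this paper we show that a well-conditioned minimizer can nevertheless be found in polynomially many steps. The setting is smoothed analysis in the sense of Spielman and Teng [22]. The objective is an arbitrary function $f_0$ plus a random linear term with noise level $\sigma$, and the algorithm sees only their sum. Suppose that the relevant level sets have radius at most $R$ and depth at most $D$, and that $H$ is $\ell$-Lipschitz near them. The precise assumptions are in Section 2.2. Theorem 2.6 shows that

$$O\!\left(\frac{D\,\ell^2n^3R^3}{\sigma^3\delta^7}\right)+O\!\left(\log\log\frac R\varepsilon\right)$$

sweeps, each of cost $O(N)$, bring the iterate within $\varepsilon$ of a strict local minimizer of the perturbed problem. The least eigenvalue of $H$ there is at least $\delta^2\sigma/(384nR)$. The failure probability is at most $\delta$ plus the probability that the perturbation is too large for the growth assumption.

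Thus positive definiteness, a hypothesis in [16], becomes a conclusion with an explicit modulus, and the asymptotic rate becomes an iteration count. Any $C^2$ function is of the form (P) with $N=2$, so the result also applies to general unconstrained minimization. We know of no earlier bound of this kind for general smooth nonconvex functions.

The closest results concern other settings. *Global* minimizers are known to be polynomially stable under random linear perturbations [2, 23], but those arguments use global optimality. Smoothed polynomial bounds are known for particular local search problems [1] and for randomized continuation on complex polynomial systems [3].

Our method moves the linear term along a slow random walk that ends at its true value, and takes one descent step after each move. At a point of small curvature, a random move allows an unusually large decrease of the objective. The moves themselves add very little to the objective on average. Hence points of small curvature are rarely visited.

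Several ingredients are borrowed. The descent step is of the kind used by Curtis, Robinson, Royer and Wright [8], and the random stopping index comes from Ghadimi and Lan [11]. Comparing a random input with a re-randomized copy of it is in the spirit of Lairez [14]. Injected noise is a familiar way to leave strict saddle points [10]; here it also serves to leave flat minimizers.

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $B(x,r)$ for the closed ball of radius $r$ about $x$. Arithmetic is exact.

## 2 Description of the algorithms

We begin with the deterministic steps, then analyze the random walk, and finally assemble the algorithms.

### 2.1 The stagewise Newton procedure with a shift

The following form of Pantoja's procedure either solves a shifted Newton system or detects that its matrix is not positive definite; compare [6, 7, 9, 19].

**Procedure 1** [a sweep at $x$ with shift $\mu\in R$ and vector $v\in R^n$]

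Step 1. Compute the states and the Jacobians $J_i=\partial T_i/\partial y_i$ and $K_i=\partial T_i/\partial x_i$. Put $G_N=\nabla L_N$, $P_N=\nabla^2L_N$ and $Q_N=0$.

Step 2. **For** $i=N-1,\dots,1$ **do**

(i). Let $W_i$ be the Hessian of $G_{i+1}^TT_i$ in $(y_i,x_i)$, with $G_{i+1}$ held fixed. Form

$$\begin{pmatrix}A_i&B_i\\B_i^T&C_i\end{pmatrix}=(J_i\ \ K_i)^TP_{i+1}(J_i\ \ K_i)+W_i+\begin{pmatrix}0&0\\0&\mu I\end{pmatrix}.$$

(ii). Attempt a Cholesky factorization of $C_i$. A breakdown yields $u\ne0$ with $u^TC_iu\le0$. In that case set $\alpha_i=u$, $\alpha_l=0$ for $l\neq i$, and $\beta_l=0$ for $l\le i$; report *failure* and go to Step 3.

(iii). Otherwise put

$$\alpha_i=-C_i^{-1}(K_i^TQ_{i+1}+v_i),\qquad \beta_i=-C_i^{-1}B_i^T,$$
$$P_i=A_i+B_i\beta_i,\qquad Q_i=J_i^TQ_{i+1}+B_i\alpha_i,\qquad G_i=J_i^TG_{i+1}.$$

**End**

Step 3. Put $\eta_1=0$. For $i=1,\dots,N-1$ compute $d_i=\alpha_i+\beta_i\eta_i$ and $\eta_{i+1}=J_i\eta_i+K_id_i$. Return $d$.

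A sweep costs $O(N(n_x+n_y)^3)$ operations and one evaluation of the stage functions with their first two derivatives. The gradient, whose blocks are $K_i^TG_{i+1}$, is available within the same bound.

**Lemma 2.1** *If $H(x)+\mu I$ is positive definite, the sweep succeeds and returns $d=-(H(x)+\mu I)^{-1}v$. Otherwise it fails and returns $d\neq0$ with $d^T(H(x)+\mu I)d\le0$. In both cases the output depends only on $H(x)$, $\mu$ and $v$.*

**Proof.** For arbitrary $d$, define $\eta$ by $\eta_1=0$ and $\eta_{i+1}=J_i\eta_i+K_id_i$. The chain rule gives

$$d^THd=\eta_N^TP_N\eta_N+\sum_i\begin{pmatrix}\eta_i\\d_i\end{pmatrix}^TW_i\begin{pmatrix}\eta_i\\d_i\end{pmatrix}.$$

If every $C_i$ is positive definite, completing squares from the last stage backwards yields

$$v^Td+\tfrac12d^T(H+\mu I)d=\text{const}+\tfrac12\sum_i(d_i-\alpha_i-\beta_i\eta_i)^TC_i(d_i-\alpha_i-\beta_i\eta_i).$$

The map $d\mapsto(d_i-\beta_i\eta_i)_i$ is unit triangular. So $H+\mu I$ is positive definite, and Step 3 returns the minimizer.

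Suppose instead that the sweep fails at stage $i$. Consider vectors with $d_l=0$ for $l<i$, so that $\eta_i=0$. Completing squares in the later stages gives

$$d^T(H+\mu I)d=d_i^TC_id_i+\sum_{l>i}(d_l-\beta_l\eta_l)^TC_l(d_l-\beta_l\eta_l).$$

For the returned vector this equals $u^TC_iu\le0$. The identity also shows that the matrices $C_l$ are Schur complements in trailing principal blocks of $H+\mu I$, and that the returned vector is the unique minimizer of the form among such vectors with $d_i=u$. This proves the last assertion. □

We now fix a curvature threshold $\lambda>0$ and a radius $\Delta>0$, and write $\hat H=H+\lambda I$.

**Procedure 2** [a single safeguarded step]

Step 1. Perform a sweep at $x$ with shift $\lambda$ and vector $v$, obtaining $d$.

Step 2. If the sweep fails, return $s=\pm\Delta d/\|d\|$, taking the plus sign exactly when $v^Td\le0$. If it succeeds, return $s=d$ when $\|d\|\le\Delta$, and $s=\Delta d/\|d\|$ otherwise.

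We denote the output by $\mathrm{step}(x,v)$.

**Lemma 2.2** *Let $F$ differ from $f$ by an affine function, and let $v=\nabla F(x)$ and $s=\mathrm{step}(x,v)$. Suppose that $\|H(x')-H(x)\|\le\lambda/4$ for $x'\in B(x,\Delta)$. Then*

$$F(x)-F(x+s)\ge\begin{cases}\min\{\tfrac14\lambda\Delta^2,\ \tfrac12v^T\hat H(x)^{-1}v\}&\text{if }\hat H(x)\succ0,\\ \tfrac14\lambda\Delta^2&\text{otherwise.}\end{cases}$$

**Proof.** Let $m(s)=v^Ts+\frac12s^T\hat H(x)s$. By Taylor's theorem,

$$F(x+s)-F(x)\le m(s)-\tfrac12\lambda\|s\|^2+\tfrac18\lambda\|s\|^2\le m(s)-\tfrac14\lambda\|s\|^2.$$

If the sweep fails or $d$ is shortened, then $\|s\|=\Delta$ and $m(s)\le0$. In the remaining case $m(s)=-\frac12v^T\hat H(x)^{-1}v$. □

We say that $z$ is *certified for $F$* if

$$H(z)\succ\lambda I\qquad\text{and}\qquad\nabla F(z)^TH(z)^{-1}\nabla F(z)\le\tfrac14\lambda\Delta^2.\tag{1}$$

Two sweeps decide whether (1) holds. The next lemma is a standard estimate of Kantorovich type.

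**Lemma 2.3** *Let $z$ be certified for $f$. Suppose that $\|H(x)-H(x')\|\le\lambda/4$ whenever $x,x'\in B(z,\Delta)$ and $\|x-x'\|\le\Delta$. Then Newton's iteration $x^{k+1}=x^k+d^k$, started at $x^1=z$, stays in $B(z,\Delta)$, where $H\succ\frac34\lambda I$. Its steps satisfy*

$$\|d^k\|\le\tfrac12\,3^{1-k}\Delta,\qquad f(x^{k+1})\le f(x^k)+\tfrac13g(x^k)^Td^k.\tag{2}$$

*It converges superlinearly to a stationary point $x^*$. If $H$ is $\ell$-Lipschitz on $B(z,\Delta)$ and $4\ell\Delta\le\lambda$, then for all $k\ge1$*

$$\|x^{k+1}-x^*\|\le\frac{\|x^k-x^*\|^2}{6\Delta},\qquad\|x^k-x^*\|\le6\Delta\cdot8^{-2^{k-1}}.\tag{3}$$

**Proof.** The bound on $H$ is immediate. By (1), $\lambda\|d^1\|^2\le(d^1)^TH(z)d^1\le\lambda\Delta^2/4$, so $\|d^1\|\le\Delta/2$.

As long as the iterates lie in the ball,

$$g(x^{k+1})=\int_0^1\big(H(x^k+\theta d^k)-H(x^k)\big)d^k\,d\theta$$

has norm at most $\lambda\|d^k\|/4$. Hence $\|d^{k+1}\|\le\|d^k\|/3$. By induction the total length of the steps is at most $3\Delta/4$. So the iterates stay in the ball and converge to a stationary point $x^*$.

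Taylor's theorem gives

$$f(x^k)-f(x^{k+1})\ge\tfrac12(d^k)^TH(x^k)d^k-\tfrac18\lambda\|d^k\|^2\ge\tfrac13(d^k)^TH(x^k)d^k,$$

which completes (2).

With $e^k=x^k-x^*$ we have

$$e^{k+1}=H(x^k)^{-1}\int_0^1\big(H(x^k)-H(x^*+\theta e^k)\big)e^k\,d\theta.$$

This gives superlinear convergence. In the Lipschitz case it gives $\|e^{k+1}\|\le\frac{2\ell}{3\lambda}\|e^k\|^2$, and (3) follows because $\|e^1\|\le3\Delta/4$. □

### 2.2 A random walk on the linear cost

Fix a $C^2$ function $f_0$ and an initial control $x^0$, neither of them random. For $e\in R^n$ put

$$f_e(x)=f_0(x)+e^T(x-x^0).$$

All these functions have the same Hessian and the same value at $x^0$. The objective of (P) is $f=f_c$, where $c$ is a random vector. This describes, for example, noisy prices on the controls or a noisy reference input in a quadratic control cost. The algorithm has access to $f$, but not to $f_0$ or $c$.

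We use two assumptions.

**(A1)** There are $\gamma,R>0$ such that $f_0(x)>f_0(x^0)+2\gamma\|x-x^0\|$ whenever $\|x-x^0\|>R$.

**(A2)** There is $\sigma\in(0,\gamma]$ such that $|\Pr(c\in E)-\Pr(c+v\in E)|\le\|v\|/\sigma$ for all $v\in R^n$ and all Borel sets $E$.

If $f_0(x)\ge f_0(x^0)-D_0+\frac\nu2\|x-x^0\|^2$ with $\nu>0$, then (A1) holds for any $\gamma$ with

$$R=4\gamma/\nu+\sqrt{2D_0/\nu}.\tag{4}$$

Such a bound is available whenever the cost is a positive definite quadratic in the controls plus terms that are bounded below.

The inequality in (A2) holds for a Gaussian vector with covariance $\sigma^2I$. It also holds for the uniform distribution on a cube of side $a$, with $\sigma=a/\sqrt n$. It remains true when $\sigma$ is decreased, so $\sigma\le\gamma$ is only a normalization.

Let $D=f_0(x^0)-\min f_0+2\gamma R$. By (A1),

$$\|e\|\le2\gamma,\ \ f_e(x)\le f_0(x^0)\quad\Longrightarrow\quad\|x-x^0\|\le R,\ \ f_e(x)\ge f_0(x^0)-D.\tag{5}$$

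The next procedure has four parameters: $\lambda$, $\Delta$, a radius $\rho>0$ and a positive integer $M$. Its random numbers are independent of each other and of $c$.

**Procedure 3** [the random walk]

Step 1. Put $h=\lambda\Delta$. Draw $\tau$ uniformly from $\{0,\dots,M-1\}$, and draw standard normal vectors $\xi_0,\dots,\xi_{M-1}\in R^n$. Starting from $w_0=0$, let $w_t'=w_t+h\xi_t$, and let $w_{t+1}$ be the projection of $w_t'$ onto $B(0,\rho)$.

Step 2. Put $z_0=x^0$. **For** $t=0,\dots,\tau-1$ **do**

(i). Put $z_t'=z_t+\mathrm{step}\big(z_t,\ g(z_t)+w_t'-w_\tau\big)$.

(ii). If $f(z_t')+(w_{t+1}-w_\tau)^T(z_t'-x^0)\le f(x^0)$, put $z_{t+1}=z_t'$. Otherwise put $z_{t+1}=x^0$.

**End**

Step 3. Return $z_\tau$.

The procedure uses fewer than $M$ sweeps. The added linear term $w_t-w_\tau$ vanishes at $t=\tau$, so the output always satisfies $f(z_\tau)\le f(x^0)$.

We call the parameters *admissible* if $\rho\le\gamma$, $\Delta\le R$, and

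$$\|H(x)-H(x')\|\le\lambda/4\quad\text{for }x,x'\in B(x^0,2R)\text{ with }\|x-x'\|\le\Delta.\tag{6}$$

By uniform continuity, (6) holds for all sufficiently small $\Delta$.

The points $z_t$ depend on the future of the walk through $w_\tau$. We first study a version without this dependence. For a fixed vector $b$, put

$$F_t=f_{b+w_t},\qquad F_t'=f_{b+w_t'}.$$

Starting from $z_0=x^0$, define $z_t=z_t(b)$ for $t\le M$ by

$$z_t'=z_t+\mathrm{step}(z_t,\nabla F_t'(z_t)),\qquad z_{t+1}=\begin{cases}z_t'&\text{if }F_{t+1}(z_t')\le f_0(x^0),\\x^0&\text{otherwise.}\end{cases}\tag{7}$$

By Lemma 2.1, the map $\mathrm{step}$ does not depend on $c$. So $z_t(b)$ is a Borel function of $b$ and $\xi_0,\dots,\xi_{t-1}$ alone. The output of Procedure 3 is $z_\tau(c-w_\tau)$.

**Lemma 2.4** *Assume (A1), and let the parameters be admissible. For every fixed $b$ with $\|b\|\le\gamma$,*

$$\frac1M\sum_{t=0}^{M-1}\Pr\big(z_t(b)\text{ is not certified for }F_t\big)\le\frac{32nR\lambda}{\rho}+\frac{32D}{M\lambda\Delta^2}.\tag{8}$$

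**Proof.** By (7), $F_t(z_t)\le f_0(x^0)$ for all $t$. Since $\|b+w_t\|\le2\gamma$, (5) gives

$$\|z_t-x^0\|\le R,\qquad\|z_t'-x^0\|\le2R,\qquad F_t(z_t)\ge f_0(x^0)-D.$$

In particular Lemma 2.2 applies at every $z_t$. Define

$$r_t=F_t'(z_t)-F_t'(z_t')\ge0,\qquad p_t=\|w_t'-w_{t+1}\|.$$

We bound the expected reductions $\mathrm E\,r_t$ from above and from below.

*The upper bound.* By (7),

$$\begin{aligned}F_{t+1}(z_{t+1})\le F_{t+1}(z_t')&=F_t'(z_t')+(w_{t+1}-w_t')^T(z_t'-x^0)\\&\le F_t(z_t)+h\xi_t^T(z_t-x^0)-r_t+2Rp_t.\end{aligned}$$

The vector $z_t$ is bounded and independent of $\xi_t$, so the term containing $\xi_t$ has mean zero. Taking expectations and summing over $0\le t<M$ gives

$$\sum_t\mathrm E\,r_t\le D+2R\sum_t\mathrm E\,p_t.$$

If $p_t>0$, then $\|w_t'\|=\rho+p_t$ and $\|w_{t+1}\|=\rho$. Hence in all cases

$$2\rho p_t\le\|w_t'\|^2-\|w_{t+1}\|^2.$$

Also $\mathrm E\|w_t'\|^2=\mathrm E\|w_t\|^2+nh^2$ and $w_0=0$. Telescoping gives $2\rho\sum_t\mathrm E\,p_t\le Mnh^2$. Therefore

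$$\sum_t\mathrm E\,r_t\le D+\frac{MnRh^2}{\rho}.\tag{9}$$

*The lower bound.* Condition on $\xi_0,\dots,\xi_{t-1}$, and suppose that $z_t$ is not certified for $F_t$. Write $H=H(z_t)$, $a=\nabla F_t(z_t)$, and $v=\nabla F_t'(z_t)=a+h\xi_t$. We claim that

$$r_t\ge\lambda\Delta^2/16\quad\text{with conditional probability at least }1/2.\tag{10}$$

If $\hat H$ is not positive definite, this follows directly from Lemma 2.2. Let $\hat H\succ0$. By the same lemma, it suffices to show that $v^T\hat H^{-1}v\ge\lambda\Delta^2/8$ with probability at least $1/2$.

Suppose first that $H$ has an eigenvalue at most $\lambda$, with unit eigenvector $u$. Then

$$v^T\hat H^{-1}v\ge\frac{(u^Tv)^2}{2\lambda}.$$

The variable $u^Tv$ is normal with standard deviation $h$. So $|u^Tv|<h/2$ has probability at most $1/\sqrt{2\pi}<1/2$. Outside this event, $v^T\hat H^{-1}v\ge h^2/(8\lambda)=\lambda\Delta^2/8$.

Suppose next that $H\succ\lambda I$. Then the second condition in (1) fails. Since $\hat H\preceq2H$, we get $a^T\hat H^{-1}a>\lambda\Delta^2/8$. By symmetry, $\xi_t^T\hat H^{-1}a\ge0$ with probability at least $1/2$. In that event $v^T\hat H^{-1}v\ge a^T\hat H^{-1}a$. This proves (10).

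Since $r_t\ge0$ always, (10) implies

$$\mathrm E\,r_t\ge\frac{\lambda\Delta^2}{32}\Pr(z_t\text{ is not certified for }F_t).$$

Substituting this in (9) and using $h=\lambda\Delta$ gives (8). □

Lemma 2.4 certifies a point for a problem chosen by the walk. Assumption (A2) lets us transfer the conclusion to the problem that was given.

**Lemma 2.5** *Assume (A1) and (A2), and let the parameters be admissible. The output of Procedure 3 lies in $B(x^0,R)$ and is certified for $f$, except with probability at most*

$$\Pr(\|c\|>\gamma)+\frac\rho\sigma+\frac{32nR\lambda}{\rho}+\frac{32D}{M\lambda\Delta^2}.\tag{11}$$

**Proof.** Write $\xi=(\xi_0,\dots,\xi_{M-1})$. Let $E$ be the Borel set of triples $(b,\xi,\tau)$ such that $\|b\|\le\gamma$ and $z_\tau(b)$ is certified for $f_{b+w_\tau}$.

The variables $c$, $\xi$ and $\tau$ are independent. By Lemma 2.4 and Fubini's theorem, $\Pr((c,\xi,\tau)\notin E)$ is at most $\Pr(\|c\|>\gamma)$ plus the right side of (8).

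Now condition on $(\xi,\tau)$. Then $w_\tau$ is a fixed vector of norm at most $\rho$, and the law of $c$ is unchanged. Applying (A2) to the corresponding section of $E$ and averaging, we obtain

$$\Pr\big((c-w_\tau,\xi,\tau)\notin E\big)\le\Pr\big((c,\xi,\tau)\notin E\big)+\rho/\sigma.$$

If $(c-w_\tau,\xi,\tau)\in E$, then the output $z_\tau(c-w_\tau)$ is certified for $f_c=f$. It lies in $B(x^0,R)$ by (5). □

### 2.3 The proposed algorithms

Our first algorithm uses the walk to find a starting point. Like the two-point dogleg method of [16], it then chooses at each iteration between the stagewise Newton step and a steepest descent step.

**Algorithm 1**

*Initialization.* Given $x^0,\lambda,\Delta,\rho$ and $M$, let $x^1$ be the output of Procedure 3. Put $\Delta_1=\Delta$.

**For** $k=1,2,\dots$ **do**

(i). Perform a sweep at $x^k$ with shift $0$ and vector $g^k=g(x^k)$, obtaining $d^k$.

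(ii). If the sweep succeeds, $\|d^k\|\le\Delta_k$, and $f(x^k+d^k)\le f(x^k)+\frac14(g^k)^Td^k$, put $x^{k+1}=x^k+d^k$ and $\Delta_{k+1}=\Delta_k/2$.

(iii). Otherwise take the largest $\theta\in\{1,\frac12,\frac14,\dots\}$ with $f(x^k-\theta g^k)\le f(x^k)-\frac12\theta\|g^k\|^2$. Put $x^{k+1}=x^k-\theta g^k$ and $\Delta_{k+1}=\Delta_k$.

**End**

Part (a) of the following theorem recovers the conclusions of Theorem 2.4 of [16] by standard arguments. Parts (b) and (c) are the improvement. Probabilities refer jointly to $c$ and to the random numbers of the algorithm.

**Theorem 2.6** *Let $f$ be twice continuously differentiable, and let $\{x^k\}$ be generated by Algorithm 1.*

*(a) Suppose that $f$ is bounded below. For all parameter values and all outcomes of the walk, $\liminf\|g^k\|=0$ and every limit point is stationary. If $H$ is positive definite at a limit point, then $\{x^k\}$ converges to it superlinearly.*

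*(b) Suppose that $f=f_c$ and that (A1) and (A2) hold. Given $\delta\in(0,1)$, put*

$$\rho=\frac{\delta\sigma}3,\qquad\lambda=\frac{\delta^2\sigma}{288\,nR}.$$

*Choose $\Delta\le R$ satisfying (6), and put $M=\lceil96D/(\delta\lambda\Delta^2)\rceil$. Then, with probability at least $1-\delta-\Pr(\|c\|>\gamma)$, every iteration takes the Newton step, and $\{x^k\}$ converges superlinearly to a strict local minimizer $x^*$ of $f$ with*

$$f(x^*)\le f(x^0),\qquad H(x^*)\succeq\frac{\delta^2\sigma}{384\,nR}\,I.$$

*(c) In the setting of (b), suppose that $H$ is $\ell$-Lipschitz on $B(x^0,2R)$, with $\ell$ enlarged if necessary so that $\ell\ge\sigma/R^2$. Then we may take $\Delta=\lambda/(4\ell)$. With this choice the initialization uses at most*

$$\frac{1536\,D\ell^2}{\delta\lambda^3}=O\!\left(\frac{D\ell^2n^3R^3}{\sigma^3\delta^7}\right)$$

*sweeps, where the implied constant is absolute. On the event in (b), the quadratic estimates (3) hold for every $k\ge1$.*

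**Proof.** (a) The values $f(x^k)$ are nonincreasing and bounded below.

Let $g(\bar x)\ne0$. An accepted Newton step lowers $f$ by at least $\|g^k\|^2/(4\|H(x^k)\|)$. For $x^k$ near $\bar x$, the factor $\theta$ in (iii) is bounded away from zero, because $H$ is locally bounded. So every iteration that starts near $\bar x$ lowers $f$ by a fixed positive amount, and $\bar x$ is not a limit point.

Suppose that $\|g^k\|\ge\varepsilon>0$ for all large $k$. Each late step of type (iii) lowers $f$ by at least $\varepsilon/2$ times its length, so these steps have finite total length. The Newton steps have total length at most $2\Delta$. Hence $\{x^k\}$ converges to a nonstationary point, which we have just excluded. Thus $\liminf\|g^k\|=0$.

Now let $x^*$ be a limit point with $H(x^*)\succ0$. Choose a closed ball $V$ about $x^*$ on which $f$ is strongly convex. Both kinds of step from a point $x\in V$ have length $O(\|x-x^*\|)$. For small $\varepsilon>0$, every step from the set

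$$\Omega=\{x\in V:\ f(x)<f(x^*)+\varepsilon\}$$

therefore ends in $V$, and by descent it ends in $\Omega$. The iterates enter $\Omega$ and remain there. Since $x^*$ is the only stationary point in $V$, they converge to $x^*$.

For large $k$ the sweep succeeds, and

$$f(x^k+d^k)-f(x^k)=\tfrac12(g^k)^Td^k+o(\|d^k\|^2).$$

So the Newton step is accepted exactly when $\|d^k\|\le\Delta_k$. This happens infinitely often, because $d^k\to0$ and $\Delta_k$ changes only on acceptance. After a sufficiently late acceptance we have $\|d^{k+1}\|\le\|d^k\|/2\le\Delta_{k+1}$, so the next Newton step is accepted too. The algorithm thus eventually coincides with Newton's method and converges superlinearly.

(b) The parameters are admissible, and each of the last three terms in (11) is at most $\delta/3$. By Lemma 2.5, with the stated probability $x^1$ is certified for $f$ and lies in $B(x^0,R)$.

On this event $B(x^1,\Delta)\subset B(x^0,2R)$, so (6) allows us to apply Lemma 2.3. By (2) and induction, every Newton step passes the tests in (ii), with $\Delta_k=2^{1-k}\Delta$. The limit $x^*$ is stationary and satisfies $H(x^*)\succeq\frac34\lambda I$. Finally, $f(x^*)\le f(x^1)\le f(x^0)$.

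(c) The value $\Delta=\lambda/(4\ell)$ satisfies (6). Since $\lambda\le\sigma/R$ and $\ell\ge\sigma/R^2$, it also satisfies $\Delta\le R$. The initialization uses at most $M-1\le96D/(\delta\lambda\Delta^2)$ sweeps, which is the stated number. The estimates (3) follow from Lemma 2.3. □

**Remark 1.** On the event in (b), the algorithm Dogleg-NT of [16] generates the same iterates, provided it is started at $x^1$ with radius at least $\Delta$ and with its constant $c_1\le2/3$. Indeed, the Newton step minimizes the quadratic model and lies inside the trust region. By (2), its ratio of actual to predicted reduction is at least $2/3$. So Procedure 3 can also be placed in front of that algorithm.

The parameters in Theorem 2.6 require bounds on $\sigma$, $R$ and $D$. Because (1) can be tested, these bounds can be dispensed with.

**Algorithm 2**

*Initialization.* Given $x^0$ and $\ell$.

**For** $j=1,2,\dots$ **do**

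(i). Put $u=2^{-j}$. Run Procedure 3 from $x^0$ with new random numbers and with $\rho=u$, $\lambda=u^2$, $\Delta=u^2/(4\ell)$ and $M=u^{-7}$.

(ii). If the output satisfies (1) for $F=f$, leave the loop and apply Newton's method from that point.

**End**

**Corollary 2.7** *Assume (A1) and (A2), with $\|c\|\le\gamma$ almost surely. Let $H$ be $\ell$-Lipschitz on $R^n$, with $\ell\ge\sigma/R^2$. Then almost surely Algorithm 2 leaves its loop and converges to a strict local minimizer of $f$ according to (3). The number $S$ of sweeps spent in the loop satisfies*

$$\Pr(S>k)\le3\,\Gamma k^{-1/7}\quad(k\ge1),\qquad\Gamma=1+\sigma^{-1}+32nR+512D\ell^2.$$

**Proof.** Regard the random numbers of all rounds as drawn in advance. We claim that round $j$ fails the test with probability at most $\Gamma2^{-j}$.

This is trivial if $\Gamma u\ge1$. Otherwise $u<\sigma\le\gamma$ and $u<1/R$. Then $\Delta\le R$, the parameters are admissible, and (11) is at most $\Gamma u$. This proves the claim.

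The first $j$ rounds use at most $2^{7j+1}$ sweeps, including the tests. Hence $\Pr(S>2^{7j+1})\le\Gamma2^{-j}$. For $k\ge2^8$, take the largest $j$ with $2^{7j+1}\le k$; then $2^{-j}\le3k^{-1/7}$. For smaller $k$ the asserted bound exceeds one.

In particular $S$ is finite almost surely. Lemma 2.3 applies in whichever round the test is passed. □

## 3 Two examples

Both examples have scalar controls, $n=N-1\ge2$ and $x^0=0$.

**Example 1.** We show that a random linear term need not make all local minimizers well conditioned.

Let $\varphi$ be a smooth odd function with $|\varphi|\le1$ and $\varphi(t)=1$ for $t\ge\frac12$. Let $\chi$ be a smooth, compactly supported function with $|\chi|\le2$ and $\chi(t)=t$ on $[-1,1]$. Define

$$f_0(x)=\tfrac12\sum_{i<n}(x_i-\varphi(x_i))^2+\tfrac12(x_n-\chi(x_n))^2+2^{1-n}x_n^2+\chi(x_n)\sum_{i<n}2^{-i}\varphi(x_i).$$

This is of the form (P) with two states, namely the accumulated cost and the partial sum of the terms $2^{-i}\varphi(x_i)$.

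Let $c$ be any vector with $|c_i|<\frac12$ for all $i$. The sums $\sum_{i<n}\pm2^{-i}$ are the odd multiples of $2^{1-n}$ in $(-1,1)$. So there are signs $\epsilon_i$ for which

$$a=c_n+\sum_{i<n}\epsilon_i2^{-i}\quad\text{satisfies}\quad|a|\le2^{1-n}.$$

Put $x_i=\epsilon_i-c_i$ for $i<n$, and $x_n=-2^{n-2}a$. Near this point $\varphi(x_i)=\epsilon_i$ and $\chi(x_n)=x_n$. The point is therefore stationary for $f_c$, with Hessian

$$\operatorname{diag}(1,\dots,1,2^{2-n}).$$

Any nondegeneracy modulus that is valid for all stationary points of $f_c$ is thus exponentially small.

On the other hand, the third derivative of $f_0$ is bounded by an absolute constant, and $f_0(x)\ge\frac14\|x\|^2-n-4$ with $f_0(0)=0$. Let $c$ be uniform on the centered cube of side $n^{-1/2}$. By (4) we may take

$$\gamma=1,\qquad\sigma=1/n,\qquad R=O(\sqrt n),\qquad D=O(n),\qquad\ell=O(1).$$

By Theorem 2.6, with probability at least $1-\delta$, Algorithm 1 reaches the quadratic phase within $O(n^{17/2}\delta^{-7})$ sweeps. The least eigenvalue at its limit is at least a constant times $\delta^2n^{-5/2}$.

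**Example 2.** We show that the eigenvalue bound in Theorem 2.6 must deteriorate with $\sigma$ and $n$.

Let $\psi$ be smooth, even and convex, with $\psi=0$ on $[-1,1]$ and $\psi''=1$ outside $[-2,2]$. Fix $\delta\le1/10$ and $\sigma\le1$, and let $c$ be Gaussian with mean zero and covariance $\sigma^2I$. Put

$$f_0(x)=\sum_i\big(\psi(x_i)+\tfrac12\mu x_i^2\big),\qquad\mu=10\delta\sigma/n.$$

The function $f_c$ has exactly one stationary point. If $|c_i|\le\mu$ for some $i$, the Hessian there has the eigenvalue $\mu$. Each coordinate satisfies this inequality with probability at least $0.48\mu/\sigma$. So some coordinate does with probability at least $1-e^{-4.8\delta}>3\delta$. Consequently no method can guarantee a least eigenvalue above $10\delta\sigma/n$ with probability $1-2\delta$.

For comparison, take $\gamma=\sqrt{n/\delta}$, so that $\Pr(\|c\|>\gamma)\le\delta$ by Markov's inequality. Since $f_0(x)\ge\frac14\|x\|^2-2n$, formula (4) gives $R=O(\sqrt{n/\delta})$. For fixed $\delta$, Theorem 2.6 then guarantees a least eigenvalue of order $\sigma n^{-3/2}$ with probability $1-2\delta$. On this family the bound has the right dependence on $\sigma$ and is within a factor $O(\sqrt n)$ of the best possible.

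## 4 Concluding remarks

We have given a globalization of the stagewise Newton method that keeps the conclusions of Liao's theorem. Under (A1), (A2) and Lipschitz continuity of the Hessian, it also reaches the region of quadratic convergence in polynomially many sweeps with high probability. It does so even when the perturbed problem has exponentially ill-conditioned local minimizers.

The new guarantees concern the perturbed objective $f_c$, and the minimizer found is local. We have not optimized the constants or exponents, and we make no claim about practical running times.

Three questions remain open. The first is whether a dogleg method without the random walk has a polynomial smoothed bound. The second is whether the explicit estimates carry over to the DDP step, whose error depends on the feedback gains. The third is whether the degree in $N$ can be lowered for stable dynamics.
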